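# The limiting posterior of the $L_{1/2}$ factor model: superefficiency beyond dimension $n^{1/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinkage priors on factor loadings are meant to turn sparsity into better covariance estimates. We determine how the $L_{1/2}$ prior of Liu, Zhou, Fan and Ke (2026) does so, by deriving the limiting form of its exact posterior. We assume Gaussian data with $r$ uncorrelated pervasive factors, whose loadings have enough exact zeros, at unknown positions, and few tiny nonzero entries. The model may be fitted with $r$ columns, where $r$ grows at most as a small power of the sample size $n$ and the dimension $p$ ranges from slightly below $n^{1/4}$ to any power of $n$. It may also be fitted with a fixed larger number of columns when $n^{2/3}\le p=O(n)$.

For fixed $r$ there is a transition at $p\asymp n^{1/4}$. Below it, the posterior mean of the covariance has the classical error. Above it, the sample correlations of the latent factors drop out of the error, a Bernstein–von Mises theorem holds, and Frobenius credible balls have asymptotically exact coverage. For growing $r$ these conclusions hold when $p\gg r^2n^{1/4}$. If the leading eigenvalues are also spread out, the squared error is smaller, by a factor of order $r$, than that of every estimator that keeps the sample eigenvectors.

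## 1 Introduction

Factor models describe a large covariance matrix by a few latent variables. In many applications each observed variable depends on only some of them, so the loading matrix has many zeros. Principal component analysis makes no use of these zeros. Since the covariance is unchanged by rotating the loadings, it is also not obvious how much a fixed proportion of zeros can help in estimating it.

Bayesian methods encode such structure through shrinkage priors. Examples are the multiplicative gamma process (Bhattacharya and Dunson, 2011), the spike-and-slab lasso (Ročková and George, 2016) and the cumulative shrinkage process (Legramanti et al., 2020). Liu et al. (2026) built an increasing shrinkage prior from the $L_{1/2}$ density of Ke and Fan (2025). In their simulations it has smaller Frobenius error than the multiplicative gamma and cumulative shrinkage priors. Their theory gives weak consistency in fixed dimension, which neither quantifies this accuracy nor justifies credible sets.

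Existing high-dimensional theory does not settle these questions. Pati et al. (2014) and Ohn et al. (2023) prove contraction rates for very sparse loadings. Ma and Liu (2022) show that an elementwise prior can overwhelm the data along the directions that the likelihood leaves unidentified. They obtain consistency in a modified model, given the zero pattern and the noise variances. Chattopadhyay et al. (2024) and Mauri and Dunson (2026) prove Bernstein–von Mises results for surrogate posteriors that condition on principal component scores. These surrogates need a variance correction for coverage and do not use the zeros.

On the frequentist side, sparse rotations are known to identify the loadings (Rohe and Zeng, 2023; X. Liu et al., 2023). Penalized and rotated estimators of sparse loadings are developed by Poignard and Terada (2023) and, with oracle inference, by Cui et al. (2026). These works do not describe a posterior distribution.

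Here we derive the limit law of the exact $L_{1/2}$ posterior. The factors, noise variances, shrinkage parameters and zero pattern are all unknown, and no identification constraint is imposed. We need pervasive factors, a sparsity condition and the growth restrictions of Section 2.3.

The mechanism is simple to describe. The likelihood is unchanged when the factors and loadings $(\eta,B)$ are replaced by $(\eta A^{-\top},BA)$. The true factors have sample correlations of order $n^{-1/2}$, and the Gaussian prior on $\eta$ favors the matrix $A$ that removes them. That choice transfers the correlations to $BB^\top$, where they become estimation error. It also moves order $p$ zero loadings by order $n^{-1/2}$, at a cost of order $pn^{-1/4}$ in the log $L_{1/2}$ prior. When $p\gg n^{1/4}$, the posterior therefore leaves the correlations in the factors.

The exponent is the one found by Knight and Fu (2000) for the weight of a bridge penalty in fixed-dimensional regression. Here the dimension acts as that weight, and the noise in the loadings smooths the cusp of the penalty.

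Section 2 gives the model and conditions. Section 3 states the limit theorem and its consequences. Section 4 compares the resulting error formula with published simulations, and Section 5 discusses limitations. All proofs are in the appendices.

## 2 Model and priors

We write $A_k$ for the $k$th column of a matrix $A$ and $P_A$ for the projection onto its column space. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $e_k$ is the $k$th coordinate vector. For $x\in\mathbb R^p$ let
$$N(x)=\frac1p\sum_{j=1}^p|x_j|^{1/2}.$$

### 2.1 Latent factor model

The $n\times p$ data matrix is modeled as $X=\eta B^\top+\text{noise}$. The $n\times K$ matrix $\eta$ has independent standard normal entries, and $B$ is $p\times K$. The rows of the noise are independent $\mathcal N(0,\Omega)$ with $\Omega=\operatorname{diag}(\sigma_j^2)$. The covariance is $\Sigma=BB^\top+\Omega$.

### 2.2 Prior specification

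We use the prior of Liu et al. (2026), truncated at $K$ columns as in their algorithms:
$$\pi(B_{jk}\mid\lambda_k)=\frac{\lambda_k^2}{4}e^{-\lambda_k|B_{jk}|^{1/2}},\qquad \lambda_k\sim\operatorname{Gamma}(\alpha_k,\beta_k),\qquad \sigma_j^2\sim\operatorname{IG}(a_\sigma,b_\sigma).$$
The shape is $\alpha_k=a+k^{c_1}$ and the rate is $\beta_k=k^{-c_2}$. The hyperparameters $a,c_1,c_2,a_\sigma,b_\sigma$ are any fixed positive numbers. Direct integration gives
$$\pi(B_k)=\frac{\beta_k^{\alpha_k}\Gamma(2p+\alpha_k)}{4^p\,\Gamma(\alpha_k)}\{pN(B_k)+\beta_k\}^{-2p-\alpha_k},\qquad \lambda_k\mid B\sim\operatorname{Gamma}\big(2p+\alpha_k,\ pN(B_k)+\beta_k\big).\tag{1}$$

### 2.3 Conditions on the true model

The data are generated as $X=FB_0^\top+E$. Here $F$ is an $n\times r$ standard normal matrix with $r\ge2$. The matrix $E$ is independent of $F$ and has independent $\mathcal N(0,\Omega_0)$ rows, with $\Omega_0=\operatorname{diag}(\sigma_{0j}^2)$. Put $\Sigma_0=B_0B_0^\top+\Omega_0$.

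Let $b_j=(b_{jk})_{k\le r}$ be the $j$th row of $B_0$, and let $m_k=N(B_0e_k)$. Let $d(v)=\min_k\|v-v_ke_k\|$ be the distance from $v$ to the nearest coordinate axis. For a constant $C_0$ we assume the following.

**(A1)** We have $C_0^{-1}\le\sigma_{0j}\le C_0$, $\ \|B_0\|^2\le C_0p$, $\ m_k\ge C_0^{-1}$ and $|b_{jk}|\le C_0\log n$. In each column, at most $pn^{-1/C_0}$ entries satisfy $0<|b_{jk}|\le n^{-1/4}$.

**(A2)** For all $v\in\mathbb R^r$,
$$N\big(B_0\operatorname{diag}(m_k^{-2})\,v\big)\ge\|v\|^{1/2}+C_0^{-1}d(v)^{1/2}.$$

**(A3)** As $n\to\infty$, one of the following holds, where $\delta$ is the constant of Theorem 3.1:

- (i) $K=r\le n^\delta$ and $n^{1/4-\delta}\le p\le n^{C_0}$;
- (ii) $r<K$ are fixed and $n^{2/3}\le p\le C_0n$.

Condition (A2) says that mixing columns makes them less sparse. It is an $L_{1/2}$ analogue, with a margin, of the scattering condition in the volume-based identifiability argument of Hu and Huang (2023). Section 4 verifies it for standard designs.

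In case (i), $r$ need not be known. The number of singular values of $X$ above $\sqrt{np/\log n}$ equals $r$ with probability tending to one, and can be used as $K$.

## 3 Properties of the posterior

### 3.1 The limiting posterior

The sampling error enters through
$$S_F=F^\top F/n,\qquad G=\sqrt n\,(S_F-I),\qquad Z=E^\top F(F^\top F)^{-1/2}.$$
The entries $Z_{jk}$ are independent $\mathcal N(0,\sigma_{0j}^2)$ and independent of $F$. For an $r\times r$ matrix $U$ with zero diagonal, and $g\sim\mathcal N(0,1)$, define
$$\Psi(U)=\sum_{k=1}^r\frac{2}{pm_k}\sum_{j:\,b_{jk}=0}\mathbb E\Big\{|\sqrt2\sigma_{0j}g+b_j^\top U_k|^{1/2}-|\sqrt2\sigma_{0j}g|^{1/2}\Big\}.$$
Put $\rho=p/n^{1/4}$. On such matrices, consider the probability distribution
$$\nu_G(dU)\propto\exp\Big\{-\frac12\sum_{k<l}(U_{kl}+U_{lk}-G_{kl})^2-\rho\,\Psi(U)\Big\}\,dU.\tag{2}$$
Finally, let $B^\circ$ be the matrix closest to $B_0$ in Frobenius norm among those obtained by selecting, ordering and changing the signs of $r$ columns of $B$.

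Our main result describes the posterior on both sides of the transition and at the transition itself.

**Theorem 3.1.** *There is $\delta>0$, depending only on $C_0$ and the hyperparameters, such that the following holds under (A1)–(A3). With probability tending to one over $(F,E)$, a posterior draw can be coupled with independent variables $U\sim\nu_G$, $\zeta\sim\mathcal N(0,2I_r)$ and $Z'$, a fresh copy of $Z$, so that*
$$Y=B_0\big\{U+\tfrac12\operatorname{diag}(G_{kk}+\zeta_k)\big\}+Z+Z'$$
*satisfies*
$$\mathbb E^*\big\|\sqrt n(B^\circ-B_0)-Y\big\|_F^2\le pn^{-\delta},\qquad \mathbb E^*\big\|\sqrt n(\Sigma-\Sigma_0)-YB_0^\top-B_0Y^\top\big\|_F^2\le p^2n^{-\delta}.$$
*Here $\mathbb E^*$ is expectation given $(F,E)$. In case (ii), the other $K-r$ columns have norm at most a power of $\log n$, with posterior probability tending to one.*

The terms $Z$ and $ZB_0^\top$ have squared norms of order $pr$ and $p^2r$, so the remainders are negligible. The matrix $U$ measures how much the posterior mixes the true columns. If $r$ is fixed and $\rho$ has a finite positive limit, then $U$ is of order one. It is then not Gaussian, since (2) has stretched exponential tails in the skew-symmetric directions.

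### 3.2 Estimation error and credible sets

Let $\hat\Sigma=\mathbb E(\Sigma\mid X)$, let $G_d$ be the diagonal part of $G$, and put
$$\mathcal L(A)=B_0AB_0^\top+ZB_0^\top+B_0Z^\top.$$
The next theorem identifies the two phases. Its remainders are measured in Frobenius norm.

**Theorem 3.2.** *Assume (A1)–(A3).*

*(a) If $r$ is fixed and $p/n^{1/4}\to0$, then $\sqrt n(\hat\Sigma-\Sigma_0)=\mathcal L(G)+o_P(p)$.*

*(b) If $p/(r^2n^{1/4})\to\infty$, then $\mathbb E^*\|U\|_F^2\to0$ in probability, and*
$$\sqrt n(\hat\Sigma-\Sigma_0)=\mathcal L(G_d)+o_P(p).$$
*The posterior law of $\sqrt n(\Sigma-\hat\Sigma)$ is within 2-Wasserstein distance $o_P(p)$ of the Gaussian law of*
$$\mathcal L'=B_0\operatorname{diag}(\zeta)B_0^\top+Z'B_0^\top+B_0Z'^\top.$$
*For each $\gamma\in(0,1)$, the Frobenius ball centered at $\hat\Sigma$ with posterior probability $\gamma$ contains $\Sigma_0$ with probability tending to $\gamma$.*

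The matrix $\mathcal L(G)$ is the classical error. For example, its off-diagonal entries have the variances in the central limit theorem of Mauri and Dunson (2026) for their spectral estimator.

Put $H=B_0^\top B_0$. Up to the lower-order term $2\operatorname{tr}(B_0^\top\Omega_0B_0)$, the expectations $\mathbb E\|\mathcal L(G)\|_F^2$ and $\mathbb E\|\mathcal L(G_d)\|_F^2$ are, respectively,
$$\mathcal R_0=(\operatorname{tr}H)^2+\operatorname{tr}(H^2)+2\operatorname{tr}\Omega_0\operatorname{tr}H,\qquad \mathcal R_1=2\sum_kH_{kk}^2+2\operatorname{tr}\Omega_0\operatorname{tr}H.\tag{3}$$
When $H$ is a multiple of the identity, the prior multiplies the part of the error due to the factors by $2/(r+1)$. For growing $r$, this becomes an improvement in rate.

**Corollary 3.3.** *Under the conditions of Theorem 3.2(b),*
$$\|\hat\Sigma-\Sigma_0\|_F^2/\|\Sigma_0\|_F^2=O_P(1/n).$$
*Suppose also that $r\to\infty$ and that the $r$ leading eigenvalues $\mu_k$ of $\Sigma_0$ satisfy $\sum_{k<l\le r}(\mu_k-\mu_l)^2\ge p^2r^2/C_0$. Then there is $c>0$ such that, with probability tending to one, every matrix $\tilde\Sigma$ commuting with $X^\top X$ satisfies*
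$$\|\tilde\Sigma-\Sigma_0\|_F^2/\|\Sigma_0\|_F^2\ge c\,r/n.$$

The lower bound covers the sample covariance, truncated principal components and every form of eigenvalue shrinkage, including shrinkage tuned with knowledge of $\Sigma_0$.

## 4 Numerical studies

We first check the conditions on the two synthetic examples of Liu et al. (2026), and on a design with growing $r$.

**Lemma 4.1.** *Assume (A3), and let the noise variances be bounded away from zero and infinity. For a suitable $C_0$ and small enough $\delta$, each of the following designs satisfies (A1) and (A2) with probability tending to one.*

1. *Synthetic example 1: $r=5$, and the rows $e_1,\dots,e_5$ and each row $e_k+e_{k+1}$ occur in the proportions $364:228:228:228:364$ and $136$.*
2. *Synthetic example 2: $r=5$, and the entries are independently zero with probability $2/3$ and uniform on $(0,1)$ otherwise.*
3. *The entries are independently standard normal with a fixed probability $\theta\in(0,1)$, and zero otherwise.*

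*The same holds after multiplying the columns by constants bounded away from zero and infinity.*

Design 3 with half of its columns doubled also satisfies the eigenvalue condition of Corollary 3.3.

Table 1 evaluates (3) at the published designs. For example 2, $H$ and $\Omega_0$ are replaced by their expectations. No parameter is fitted and no new simulation was run.

| Example | $(n,p)$ | Classical $\sqrt{\mathcal R_0/n}$ | Predicted $\sqrt{\mathcal R_1/n}$ | Reported mean (s.d.) |
|---|---|---|---|---|
| 1 | (100, 1956) | 417.5 | 350.4 | 344.79 (39.11) |
| 2 | (100, 1000) | 99.8 | 85.7 | 93.59 (8.17) |
| 2 | (500, 1000) | 44.7 | 38.3 | 38.21 (3.84) |
| 2 | (500, 5000) | 223.3 | 191.6 | 195.46 (20.67) |

*Table 1: Frobenius errors. The last column is for the $L_{1/2}$ Gibbs sampler in Tables 1 and 2 of Liu et al. (2026).*

The prediction is within about 2% in three settings and about 8% too low in the other. This is only a plausibility check, since it compares an asymptotic root mean square error with averages from finite Markov chains.

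## 5 Conclusion and discussion

Under our conditions, the $L_{1/2}$ prior has no first-order effect on a single loading once the factors are given. Its combined effect over many zero loadings fixes the basis of the factor space. For $p\gg r^2n^{1/4}$, this removes $r(r-1)/2$ components of the sampling error and leaves a calibrated Gaussian posterior.

Like other forms of superefficiency, this has a price (Leeb and Pötscher, 2008). Let $r$ be fixed, and suppose the factors have covariance $I+\Delta/\sqrt n$ for a fixed $\Delta$ with zero diagonal. By contiguity, the expansion of $\hat\Sigma$ in Theorem 3.2(b) still holds around $B_0B_0^\top+\Omega_0$. The posterior mean therefore misses the term $B_0\Delta B_0^\top/\sqrt n$. The gain requires that the factors with sparse loadings be uncorrelated.

The exponent $\delta$ is small, and we have not optimized it. The approximations are in Frobenius norm and do not control each entry separately. We do not treat weak factors, $K=\infty$, or redundant columns when $p\gg n$. The results concern the exact posterior, and not the mixing of the Gibbs sampler or the variational approximation.

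## Supplementary material

### Appendix A. Proof of Theorem 3.1

Unless stated otherwise, probabilities refer to the joint law of $(F,E)$ and one posterior draw. Put
$$\ell=K\log n\cdot\max(1,\rho^{-1}),\qquad\text{so that}\quad \log n\le\ell\le Cn^{2\delta}\log n.$$
The positive constants $c,C$ may change from line to line and do not depend on $\delta$. In case (ii) they may depend on $K$, except for the exponents in $n^{-c}$.

We write $x\prec y$ or $x=O_\prec(y)$ when $\|x\|\le\ell^Cy$. Only finitely many such factors occur. We can therefore take $\delta$ so small that every bound $\prec n^{-c}$ becomes $\le n^{-c}$ with a smaller $c$, and that $\ell^2+\sum_k\alpha_k\le\min(n,p)$. In these bounds, operator and Frobenius norms are interchangeable for matrices of rank at most $2K$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c\ell^2}$. By standard Gaussian concentration, the following event $\mathcal G$ holds w.o.p.:
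$$\|G\|+\max_{j,k}|Z_{jk}|\prec1,\qquad \max_j\big|\|E_j\|^2/n-\sigma_{0j}^2\big|\prec n^{-1/2},$$
$$\|E\|^2\le C(n+p),\qquad \|E^\top E/n-\Omega_0\|\prec\sqrt{p/n}+p/n.$$
We work on $\mathcal G$. The function $N$ is subadditive, and $p^{-1}\|x\|^{1/2}\le N(x)\le p^{-1/4}\|x\|^{1/2}$. Together with (A1) and (A2), this gives
$$N(B_0v)\asymp\|v\|^{1/2},\qquad \|B_0v\|\asymp\sqrt p\,\|v\|.\tag{4}$$

#### A.1 First bounds

**Lemma A.1.** *Let $M=\eta B^\top$ and $M_0=FB_0^\top$. W.o.p., for all $j$,*
$$\|M-M_0\|_F^2\prec n+p,\quad \|M_j\|^2\prec n,\quad \sigma_j^2=\frac{\|X_j-M_j\|^2}{n}+O_\prec(n^{-1/2}),\quad \|\Omega-\Omega_0\|_F^2\prec1+\frac pn.$$
*Moreover, $\mathbb E(\|B\|_F^8+\|\Omega\|_F^4\mid X)\le e^{C\ell}$ on $\mathcal G$.*

*Proof.* After integrating out $\Omega$, the likelihood ratio against $M_0$ is
$$\Lambda=\prod_jt_j^{-n/2-a_\sigma},\qquad t_j=\frac{2b_\sigma+\|X_j-M_j\|^2}{2b_\sigma+\|E_j\|^2}.$$
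Put $y_j=\|M_j-Fb_j\|^2/n$ and $q_j=\|P_{(F,\eta)}E_j\|^2/n$. Then
$$\|X_j-M_j\|^2\ge\|E_j\|^2-2nq_j+ny_j/2,\qquad n\sum_jq_j\le2K\|E\|^2.$$
If $q_j$ is below a small constant, use $t_j\ge1-Cq_j+cy_j$. Otherwise use $t_j\ge c/n$. In both cases $\log t_j\ge c\min(y_j,1)-Cq_j\log n$.

When $(\eta,B)$ is entrywise within $n^{-C}$ of $(F,B_0)$, padded with zero columns, we have $\Lambda\ge e^{-1}$. By (1), this set has prior probability at least $e^{-C\ell(n+p)}$. The posterior density with respect to the prior is therefore at most
$$\exp\Big\{C\ell(n+p)-cn\sum_j\min(y_j,1)\Big\}.\tag{5}$$
In particular, $\sum_j\min(y_j,1)\prec1+p/n$ w.o.p.

Let $t\ge4$, and consider the event $\|M_j\|>t(2b_\sigma+\|X_j\|^2)^{1/2}$. On this event, dividing row $j$ of $B$ by $t$ multiplies the likelihood by at least $(t/4)^n$. It does not decrease the prior density (1), and its Jacobian is $t^{-K}$. So the event has posterior probability at most $t^K(4/t)^n$.

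Hence $\|M_j\|^2\prec n$ and $y_j\prec1$ w.o.p., which gives $\sum_jy_j\prec1+p/n$. Also, each fixed posterior moment of $\|M\|$ is at most $n^C$. The claims about $\Omega$ follow from the conditional law $\sigma_j^2\sim\operatorname{IG}(a_\sigma+n/2,\ b_\sigma+\|X_j-M_j\|^2/2)$, which gives $|\sigma_j^2-\sigma_{0j}^2|\prec n^{-1/2}+y_j^{1/2}$.

It remains to bound the moments of $B$. Take the matrix $B$ if $p\ge n$, and $\eta$ otherwise. Let $\varsigma$ be the smallest sine of the angle between one of its columns and the span of the others. Then $\|\eta_k\|\|B_k\|\le\|M\|/\varsigma$ for all $k$.

Under the prior the column directions are independent. They are uniform for $\eta$, and for $B$ they have density at most $p^{3p/2}$ relative to the uniform law. By (5), for $t\le1$ the event $\varsigma\le t$ has posterior probability at most $(e^{C\ell}t)^{\max(n,p)/2}$. Thus fixed moments of $1/\varsigma$ are at most $e^{C\ell}$.

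Finally, for $t\ge1$ consider the event $\{\|\eta_k\|\le1/t,\ N(B_k)\ge t^{1/2}\}$. The map $(\eta_k,B_k)\mapsto(t\eta_k,B_k/t)$ preserves $M$ and has Jacobian $t^{n-p}$. On this event it multiplies the prior density by at least $e^{-5/2}t^p$. So the event has posterior probability at most $Ct^{-n}$. Outside it, $\|B_k\|\le t\max(p^2,\|M\|/\varsigma)$. The moment bound follows. ∎

#### A.2 Redundant columns

**Lemma A.2.** *In case (ii), w.o.p. there is a set $\mathcal S$ of $r$ indices such that, with $M'=\sum_{k\notin\mathcal S}\eta_kB_k^\top$,*
$$\max_{k\notin\mathcal S}\|B_k\|\prec1,\qquad \|M'\|^2\prec n,\qquad \max_{l\in\mathcal S}\|M'^\top\eta_l\|\prec n^{-1/6}\sqrt{np}.$$

*Proof. Step 1: w.o.p. the eigenvalues of $\eta^\top\eta/n$ lie in $[c,C]$.*

Put $\Theta=\eta\operatorname{diag}(\lambda_k^{-2})$. Integrating out $B$ and $\Omega$ gives the likelihood
$$\Lambda(\Theta)\propto\prod_j\mathbb E_\xi\big(2b_\sigma+\|X_j-\Theta\xi\|^2\big)^{-n/2-a_\sigma},$$
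where $\xi$ has density $4^{-K}\exp(-\sum_k|\xi_k|^{1/2})$. W.o.p. we have $\|\eta\|\le n$ by (5), $\|B\|\le e^{\ell^2}$ by the moment bound, and $\lambda_k\ge1/\{N(B_k)+1\}$ by (1). Hence $\|\Theta\|\le e^n$ w.o.p.

Condition on the column space of $\eta$, and identify it with $\mathbb R^K$. Under the prior, the $K\times K$ matrix $R=\eta/\sqrt n$ then has density proportional to $|\det R|^{n-K}e^{-n\|R\|_F^2/2}$ and is independent of $\lambda$.

The logarithm of each integrand in $\Lambda(\Theta)$ is $Cn$-Lipschitz in $\Theta\xi$. Adding $\upsilon/n$ to $\Theta\xi$, with $\upsilon$ uniform on the unit ball, thus changes each factor by at most a constant multiple. Put $\Phi=\Theta\Theta^\top+n^{-2}I$. The density of $(\xi,\upsilon)$ at $w$ is at most $Ce^{-\|w\|^{1/2}}$, and $\Phi^{-1/2}(\Theta,I/n)$ has orthonormal rows. The density of $\Theta\xi+\upsilon/n$ at $y$ is therefore at most
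$$C(\det\Phi)^{-1/2}\exp\big(-\tfrac12\|\Phi^{-1/2}y\|^{1/2}\big).$$
This is at most a constant times the density of $\Theta'\xi$ whenever the singular values of $\Phi^{-1/2}\Theta'$ lie in $[4K^2,16K^2]$. For all such $\Theta'$ we obtain $\Lambda(\Theta)\le C^p\Lambda(\Theta')$.

If $\|\Theta\|\le e^n$, these $\Theta'$ have conditional prior probability at least $e^{-Cn}$. Indeed, let $t_k^2$ be the eigenvalues of $\Phi$, so that $1/n\le t_k\le2e^n$. It suffices that $R$ be within $e^{-2n}$ of the eigenvector matrix of $\Phi$ and that $\sqrt n\lambda_k^{-2}\in[8K^2t_k,12K^2t_k]$.

Since $p\le C_0n$, the conditional posterior is at most $e^{Cn}$ times the conditional prior on $\{\|\Theta\|\le e^n\}$. Under the prior, the Wishart matrix $\eta^\top\eta/n$ has an eigenvalue outside $[1/t,t]$ with probability at most $(C/t)^{n/4}$. A large constant $t$ completes Step 1.

*Step 2: all but $r$ columns are small.*

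By Step 1 and Lemma A.1,
$$B=M^\top\eta(\eta^\top\eta)^{-1}=B_0T+\Delta,\qquad T\in\mathbb R^{r\times K},\quad\|T\|\le C,\quad\|\Delta\|\prec1.$$
The function $\phi(v)=pN(Bv)+\|v\|^{1/2}$ is subadditive and homogeneous of degree $1/2$. Choose a basis $v_1,\dots,v_K$ of maximal determinant subject to $\phi(v_i)=1$. Then
$$\max_i|a_i|\le\phi\Big(\sum_ia_iv_i\Big)^2\le K^2\max_i|a_i|.$$
So $\phi(v)^2\asymp\|\Upsilon v\|$ for some positive definite $\Upsilon$, whose eigenvalues lie in $[c,n^C]$.

Condition on the orbit $\{(\eta\mathsf O,B\mathsf O)\}$ under orthogonal matrices $\mathsf O$. By (1), the density of $\mathsf O$ relative to Haar measure is proportional to $e^{O(p)}\prod_k\|\Upsilon\mathsf O_k\|^{-p}$. Within distance $n^{-C}$ of an eigenbasis of $\Upsilon$, we have $\prod_k\|\Upsilon\mathsf O_k\|\le2\det\Upsilon$. Therefore $\prod_k\|\Upsilon\mathsf O_k\|\le C\det\Upsilon$ w.o.p.

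The normalized vectors $\Upsilon\mathsf O_k$ then have absolute determinant, and hence smallest singular value, at least $c$. In the coordinates of the posterior draw itself, this says
$$\phi(v)^2\ge c\max_k|v_k|\,\phi(e_k)^2\qquad\text{for all }v.$$
On the kernel of $T$ we have $\phi(v)\prec p^{3/4}\|v\|^{1/2}$, and any $r+1$ coordinates support a nonzero vector of this kernel. So at least $K-r$ columns have $N(B_k)\prec p^{-1/4}$. For these columns, (4) gives
$$c\|T_k\|^{1/2}\le N(B_k)+N(\Delta_k)\prec p^{-1/4},$$
and hence $\|B_k\|\prec1$.

Let $\mathcal S$ be the complement of $K-r$ such indices. Then $\|M'\|^2\prec n$. The $r$th singular value of $M-M'$ is at least $c\sqrt{np}$, so $\|B_l\|\ge c\sqrt p$ for $l\in\mathcal S$. It follows that $\|T_l\|\ge c$ and $N(B_l)\ge c$. By (1), $\lambda_l\le C$ w.o.p.

*Step 3: near orthogonality.*

Fix $k\notin\mathcal S$ and $l\in\mathcal S$. The shears $(\eta_k,B_l)\mapsto(\eta_k+t\eta_l,\ B_l-tB_k)$ preserve $M$ and Lebesgue measure. Given $\lambda$ and the shear orbit, the coordinate $t=\eta_k^\top\eta_l/\|\eta_l\|^2$ has density proportional to
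$$\exp\{-t^2\|\eta_l\|^2/2+h(t)\},\qquad |h(t)|\le\lambda_l\,pN(B_k)|t|^{1/2}\prec p^{3/4}|t|^{1/2}.$$
Thus $nt^2\prec1+p^{3/4}|t|^{1/2}$ w.o.p., and $|t|\prec p^{1/2}n^{-2/3}$. This gives the last claim. ∎

Up to a negligible event, the events $\{\max_{k\notin\mathcal S}\|B_k\|\le\ell^C\}$ partition the sample space. Each depends only on the columns outside $\mathcal S$. We may therefore fix $\mathcal S$ and condition on those columns of $(\eta,B)$ in every argument below.

**From now on, $\eta$, $B$ and $M=\eta B^\top$ refer to the $r$ columns in $\mathcal S$.** In case (i) we put $M'=0$. In both cases $\|M-M_0\|_F^2\prec n+p$ w.o.p.

#### A.3 The posterior given the product

Choose a factorization $M=\bar\eta\bar B^\top$ as a function of $M$ and the data, and put $\bar S=\bar\eta^\top\bar\eta/n$. Then $B=\bar BA$ and $\eta=\bar\eta A^{-\top}$ for a unique invertible $A$.

This action has Jacobian $|\det A|^{p-n}$. On an orbit, the conditional density relative to the Haar measure $|\det A|^{-r}dA$ is proportional to the joint density times the Jacobian. This is the identity behind the group moves of Liu and Sabatti (2000). By (1), the density of $A$ given $M$ is thus proportional to
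$$\exp\big\{-\tfrac n2f(V)-pQ(A)\big\}\prod_k\omega_k\big(N(\bar BA_k)\big).\tag{6}$$
Here $V=\eta^\top\eta/n=A^{-1}\bar SA^{-\top}$, $\ f(V)=\operatorname{tr}V-\log\det V-r\ge0$, and
$$Q(A)=2\sum_k\log N(\bar BA_k)-\log|\det A|,\qquad \omega_k(x)=x^{2p}(x+\beta_k/p)^{-2p-\alpha_k}.$$
We have $\log\omega_k\le\ell^C$ everywhere. For $x\asymp1$, both $\log\omega_k(x)$ and its derivative are $O_\prec(1)$.

The function $Q$ is invariant under scaling and signed permutation of columns. After a signed permutation, write $A=(I+W)D$, where $W$ has zero diagonal and $D$ is positive diagonal. Haar measure becomes $|\det(I+W)|^{-r}dW\prod_kdD_{kk}/D_{kk}$. Put
$$V_W=(I+W)^{-1}\bar S(I+W)^{-\top},\qquad s_k=\|\eta_k\|,\qquad\text{so that}\quad D_{kk}^2=n(V_W)_{kk}/s_k^2.$$
Let $\operatorname{Corr}V_W$ be the correlation matrix of $V_W$. By (6), the density of $(W,s)$ is proportional to
$$|\det(I+W)|^{-r}\,(\det\operatorname{Corr}V_W)^{n/2}\,e^{-pQ(I+W)}\prod_ks_k^{n-1}e^{-s_k^2/2}\,\omega_k\big(N(B_k)\big).\tag{7}$$
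The permutation only relabels the $\omega_k$, and all our bounds are uniform in this labeling.

**Lemma A.3.** *Let $n^{-1/2}\le\epsilon\le n^{-c}$. Suppose that w.o.p. $\|\bar B-B_0\|\prec\epsilon\sqrt p$ and $\|\bar S-I\|\prec\epsilon$. Then w.o.p., after a signed permutation,*
$$\|W\|\prec\epsilon,\qquad \max_k|s_k^2/n-1|\prec n^{-1/2},\qquad \|A-I\|\prec\epsilon,\qquad \|V-I\|\prec\sqrt{p/n}.$$

*Proof.* Define $Q_0$ like $Q$, with $B_0$ in place of $\bar B$. Subadditivity and (4) give $|Q-Q_0|\prec\epsilon^{1/2}$ uniformly in $A$. Let $u_1,\dots,u_r$ be the normalized columns of $\operatorname{diag}(m_k^2)A$. By (A2),
$$Q_0(A)-Q_0(I)\ge c\sum_kd(u_k)^{1/2}-\log|\det(u_1,\dots,u_r)|.\tag{8}$$
Both terms on the right are nonnegative, the second by Hadamard's inequality.

Integrating (6) over a ball of radius $n^{-C}$ around $\bar S^{1/2}$ bounds its normalizing constant below by $\exp\{-pQ_0(I)-\ell^C(1+p\epsilon^{1/2})\}$. Also, the substitution $R=A^{-1}\bar S^{1/2}$ shows that the Haar integral of $e^{-nf(V)/4}\le e^{-rf(V)/2}$ is at most
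$$\int e^{r(r-\|R\|_F^2)/2}\,dR\le e^{Cr^2}.$$
Consequently, w.o.p.,
$$nf(V)+p\{Q_0(A)-Q_0(I)\}\prec1+p\epsilon^{1/2}.\tag{9}$$
Since $p^{-2}=\rho^{-2}n^{-1/2}\prec\epsilon$, inequality (8) gives $d(u_k)\prec\epsilon$ and $|\det(u_1,\dots,u_r)|\ge1/2$. So the $u_k$ are close to distinct axes, and $\|W\|\prec\epsilon$.

Given such a $W$, formula (7) shows that the density of each $s_k$ is at most $e^{\ell^C}$ times the $\chi_n$ density. This gives the bound on $s_k$, and then the bound on $A$. Finally, $V$ is close to $I$, so $\|V-I\|^2\le Cf(V)\prec p/n$ by (9). ∎

#### A.4 A precise factorization

**Lemma A.4.** *There is a copy $Z'$ of $Z$, independent of $(F,E)$, such that w.o.p. $M$ has a factorization $\bar\eta\bar B^\top$ with*
$$\bar B=B_0+n^{-1/2}(Z+Z'+R),\qquad \|R\|_F\le n^{-c}\sqrt p,\qquad \|\bar S-S_F\|\le n^{-1/2-c}.\tag{10}$$
*Also, $\sqrt n\,\|\Omega-\Omega_0\|_F\le pn^{-c}$ w.o.p.*

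*Proof. Step 1: a preliminary factorization.*

Let $\epsilon=\min(n,p)^{-1/2}$. Put $\bar B=M^\top F(F^\top F)^{-1}$ and $\bar\eta=M\bar B(\bar B^\top\bar B)^{-1}$. Then $\|\bar B-B_0\|\prec\epsilon\sqrt p$, so $\bar B$ has rank $r$ and $M=\bar\eta\bar B^\top$. Moreover,
$$\Gamma:=\bar\eta-F=(I-P_F)M\bar B(\bar B^\top\bar B)^{-1},\qquad F^\top\Gamma=0,\qquad\|\Gamma\|\prec\epsilon\sqrt n.$$
Hence $\bar S=S_F+O_\prec(\epsilon^2)$. Lemma A.3 gives $A=I+O_\prec(\epsilon)$ after relabeling. So $N(B_k)\asymp1$, and $\lambda_k\le C$ w.o.p. by (1).

*Step 2: the loadings given the factors.*

The matrix $\bar\eta=\eta(F^\top\eta)^{-1}F^\top F$ depends only on $\eta$ and $F$. So does the orthonormal basis $L=\bar\eta(n\bar S)^{-1/2}$ of its column space. Write
$$M=P_\eta(X-M')+L\tilde Z^\top.\tag{11}$$
Given $(\eta,\lambda,\Omega)$ and the data, the rows of $\tilde Z$ are independent. By subadditivity of the square root, row $j$ has density proportional to
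$$\exp\big\{-\|z\|^2/(2\sigma_j^2)+O_\prec(n^{-1/4}\|z\|^{1/2})\big\}.$$
Since $\sigma_j\prec1$, this law is within total variation distance $O_\prec(n^{-1/4})$ of $\mathcal N(0,\sigma_j^2I)$, and all rows are $O_\prec(1)$ w.o.p.

Couple row $j$ maximally with $\sigma_jg_j$, where the $g_j$ are independent standard normal vectors. Let $Z'$ have rows $\sigma_{0j}g_j$. W.o.p. only $O_\prec(1+pn^{-1/4})$ of these couplings fail. With the bound on $\Omega$ in Lemma A.1, we get $\|\tilde Z-Z'\|_F\le n^{-c}\sqrt p$.

*Step 3: the case $p\ge n^{2/3}$.*

By (11),
$$\bar B=\big(nB_0S_F+\sqrt n\,ZS_F^{1/2}+E^\top\Gamma-M'^\top\bar\eta\big)(n\bar S)^{-1}+\tilde Z(n\bar S)^{-1/2}.$$
Here $\bar S=S_F+O_\prec(n^{-2/3})$. Both $E^\top\Gamma$ and $M'^\top\bar\eta$ are $O_\prec(n^{-1/6}\sqrt{np})$, the latter by Lemma A.2. This proves (10). The claim about $\Omega$ follows from Lemma A.1.

*Step 4: the case $p<n^{2/3}$.*

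Now $M'=0$ and $\epsilon=p^{-1/2}$. Terms of order $1/p$ may exceed $n^{-1/2}$, so we must show that they cancel.

By (11), $\|X_j-M_j\|^2=\|(I-P_\eta)X_j\|^2+O_\prec(1)$. Since $\|P_\eta-P_F\|\prec p^{-1/2}$, Lemma A.1 gives $\|\Omega-\Omega_0\|\prec p^{-1/2}$. Decompose
$$X=F\tilde B^\top+\tilde E,\qquad\eta=FT+\eta^\perp,$$
with $\tilde E$ and $\eta^\perp$ orthogonal to $F$. Then $\tilde B=B_0+n^{-1/2}ZS_F^{-1/2}$ and $T=I+O_\prec(p^{-1/2})$. Put
$$\tau=\sqrt{p/n}+\|\tilde E^\top\tilde E/n-\Omega\|,\qquad J=(I+B^\top\Omega^{-1}B)^{-1}.$$
We have $\tau\le n^{-c}$, $\ \|J\|\le C/p$ and $\|\Omega^{-1}BJ\|\le Cp^{-1/2}$.

The conditional law of the factors gives $\eta=X\Omega^{-1}BJ+\Xi J^{1/2}$, where $\Xi$ is standard normal and independent of $(F,E,B,\Omega)$. Thus
$$\eta^\perp=\tilde E\Omega^{-1}BJ+(I-P_F)\Xi J^{1/2}.$$
W.o.p. $\|\tilde E^\top\Xi\|\prec\sqrt{np}$ and $\Xi^\top(I-P_F)\Xi/n=I+O_\prec(n^{-1/2})$. Using $JB^\top\Omega^{-1}BJ=J-J^2$, we obtain
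$$\tilde E^\top\eta^\perp/n=BJ+O_\prec(\tau p^{-1/2}),\qquad V=T^\top S_FT+2J-J^2+O_\prec(\tau/p).\tag{12}$$
Multiplying the transpose of (11) by $\eta/n$ now gives
$$BV=\tilde BS_FT+BJ+n^{-1/2}\tilde Z+O_\prec(\tau p^{-1/2}).$$
We replace the preliminary factorization by
$$\bar B=B(V-J)(S_FT)^{-1}=\tilde B+n^{-1/2}\tilde Z+O_\prec(\tau p^{-1/2}),\qquad\bar\eta=\eta(V-J)^{-1}T^\top S_F.\tag{13}$$
Lemma A.3 gave $\|V-I\|\prec\tau$. Hence (12) implies
$$(V-J)V^{-1}(V-J)=V-2J+JV^{-1}J=T^\top S_FT+O_\prec(\tau/p),$$
and therefore
$$\bar S=S_FT\big\{(V-J)V^{-1}(V-J)\big\}^{-1}T^\top S_F=S_F+O_\prec(\tau/p).\tag{14}$$

It remains to bound $\tau$. By (11), $(X_j-M_j)^\top M_j=O_\prec(\sqrt n)$. Let $\tilde b_j$ and $\bar b_j$ be the rows of $\tilde B$ and $\bar B$. Lemma A.1 gives
$$\sigma_j^2=\frac{\|X_j\|^2-\|M_j\|^2}{n}+O_\prec(n^{-1/2})=\sigma_{0j}^2+\tilde b_j^\top S_F\tilde b_j-\bar b_j^\top\bar S\bar b_j+O_\prec(n^{-1/2}).$$
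By (13) and (14), $\|\Omega-\Omega_0\|\prec\tau p^{-1/2}$. Since $\tilde E^\top\tilde E=E^\top E-ZZ^\top$, the event $\mathcal G$ yields $\tau\prec\sqrt{p/n}+\tau p^{-1/2}$. Hence $\tau\prec\sqrt{p/n}$. Substituting in (13) and (14) proves (10). It also gives $\|\Omega-\Omega_0\|_F\prec\sqrt{p/n}$. ∎

#### A.5 Completion of the proof

*Bounds on $\Psi$.* We first show that
$$c\min\big(\|U\|_F^2,\|U\|_F^{1/2}\big)\le\Psi(U)\le C\|U\|_F^2.\tag{15}$$
The representation $|x|^{1/2}=c\int(1-\cos xs)|s|^{-3/2}ds$ gives
$$\mathbb E|g+t|^{1/2}-\mathbb E|g|^{1/2}=c\int e^{-s^2/2}(1-\cos ts)|s|^{-3/2}\,ds\asymp\min(t^2,|t|^{1/2}).$$
The upper bound in (15) follows from (A1).

For the lower bound, let $u\perp e_k$. Apply (A2) to $v=\operatorname{diag}(m_l^2)(e_k+tu)$ and let $t\downarrow0$. This yields
$$\frac1p\sum_{j:\,b_{jk}=0}|b_j^\top u|^{1/2}\ge c\|u\|^{1/2}.$$
By Hölder's inequality and (A1), at least $cp$ of these rows have $|b_j^\top u|\ge c\|u\|$. Summing over $k$, and using subadditivity of $x\mapsto\min(x,x^{1/4})$, proves (15).

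A ball of radius $n^{-C}$ around zero shows that the normalizing constant of (2) is at least $e^{-\ell^C}$. Since $\rho\ge1/\ell$, it follows from (15) that under $\nu_G$ we have $\|U\|\prec1$ w.o.p. and $\mathbb E^*\|U\|_F^4\prec1$.

*Localization.* Redraw $Z'$ from its conditional law given the data, $M$ and the redundant columns. This preserves Lemma A.4 and makes $Z'$ conditionally independent of $(\eta,B)$. Choose a factorization satisfying (10), measurably in $M$, $Z'$ and the data. Formula (7) then remains valid given $Z'$.

Put $U=\sqrt n\,W$. Lemma A.3 with $\epsilon=n^{-1/2}$ confines $(U,s)$ w.o.p. to the region $\|U\|\le\ell^C$, $|s_k^2/n-1|\le\ell^Cn^{-1/2}$. We enlarge $C$ so that this region also has overwhelming probability under $\nu_G\otimes\chi_n^{\otimes r}$.

*Expansion of (7).* On this region, the factors $|\det(I+W)|^{-r}$ and $\prod_k\omega_k(N(B_k))$ are constant up to $1+O(n^{-c})$. Also,
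$$V_W=I+n^{-1/2}(G-U-U^\top)+O(n^{-1/2-c}),\tag{16}$$
so that
$$\frac n2\log\det\operatorname{Corr}V_W=-\frac12\sum_{k<l}(U_{kl}+U_{lk}-G_{kl})^2+O(n^{-c}).$$

The $j$th entry of $\bar B(e_k+W_k)$ is
$$b_{jk}+n^{-1/2}\big(Z_{jk}+Z'_{jk}+b_j^\top U_k+R'_j\big),\qquad\|R'\|\le n^{-c}\sqrt p.$$
By subadditivity, deleting $R'$ changes $N$ by at most $n^{-1/4-c}$. The remaining perturbation of each entry is $O_\prec(n^{-1/2})$. Its contribution to $N-m_k$ splits into three parts.

- Entries with $|b_{jk}|>n^{-1/4}$ contribute $O_\prec(n^{-3/8})$, by the mean value theorem.
- Entries with $0<|b_{jk}|\le n^{-1/4}$ contribute $O_\prec(n^{-1/4-1/C_0})$, by (A1).
- Zero entries contribute $n^{-1/4}p^{-1}\sum_{j:\,b_{jk}=0}|Z_{jk}+Z'_{jk}+b_j^\top U_k|^{1/2}$.

The variables $Z_{jk}+Z'_{jk}$ are independent $\mathcal N(0,2\sigma_{0j}^2)$. So the last average is w.o.p. within $O_\prec(p^{-1/2})$ of its expectation, uniformly in $\|U_k\|\le\ell^C$. This follows from sub-Gaussian concentration on a net of size $n^{Cr}$, together with Hölder continuity.

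Since $\operatorname{tr}W=0$, we have $\log\det(I+W)=O_\prec(1/n)$. Expanding the logarithms in $Q$ gives, for some $c_*>0$ and uniformly on the region,
$$pQ(I+W)=\text{const}+\rho\,\{\Psi(U)+O(n^{-c_*})\}.$$

*Coupling.* If $\rho\le n^{c_*/2}$, these expansions show that the law of $(U,s)$ is within total variation distance $n^{-c}$ of $\nu_G\otimes\chi_n^{\otimes r}$.

If $\rho>n^{c_*/2}$, the law of $s$ is still within $n^{-c}$ of $\chi_n^{\otimes r}$. Comparison with a ball of radius $n^{-C}$ around zero gives $\Psi(U)\prec\rho^{-1}+n^{-c_*}$ w.o.p., under both the posterior and $\nu_G$. By (15), $\|U\|_F\le n^{-c}$ w.o.p. under both laws.

For $s_k\sim\chi_n$, the law of $\sqrt n(1-s_k^2/n)$ is within total variation distance $Cn^{-1/2}$ of $\mathcal N(0,2)$. In either case, we can therefore couple the posterior variables with $(U,\zeta)\sim\nu_G\otimes\mathcal N(0,2I)$ so that they differ by at most $n^{-c}$, with probability at least $1-n^{-c}$. This coupling is conditional on $Z'$, so $(U,\zeta)$ is independent of $Z'$ given the data.

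When the coupling succeeds, (16) gives
$$D_{kk}=1+\frac{G_{kk}+\zeta_k}{2\sqrt n}+O(n^{-1/2-c}).$$
By (4), the signed columns of $B_0$ are at distance at least $c\sqrt p$ from each other and from zero. Hence $B^\circ=\bar B(I+W)D$, and (10) yields
$$\big\|\sqrt n(B^\circ-B_0)-Y\big\|_F\le n^{-c}\sqrt p.$$
The corresponding remainder for $\Sigma$ is at most $n^{-c}p$. Indeed, the quadratic term $\sqrt n\|B^\circ-B_0\|_F^2$ is $O_\prec(p/\sqrt n)$, and $\Omega$ is controlled by Lemma A.4. In case (ii), the redundant columns contribute $O_\prec(\sqrt n)=O_\prec(pn^{-1/6})$.

When the coupling fails, the two remainders are still $O_\prec(\sqrt p)$ and $O_\prec(p)$, outside an event of probability $e^{-c\ell^2}$. On that last event we use the Cauchy–Schwarz inequality and the moment bound $e^{C\ell}$ of Lemma A.1. The expected squared remainders on $\mathcal G$ are thus at most $pn^{-c}$ and $p^2n^{-c}$. Markov's inequality gives the conditional statements for $\delta<c$. The claim about the other columns is Lemma A.2. ∎

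### Appendix B. Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* Taking expectations in Theorem 3.1 gives
$$\sqrt n(\hat\Sigma-\Sigma_0)=\mathcal L\big(G_d+\mathbb E^*(U+U^\top)\big)+o_P(p).\tag{17}$$

(a) Let $w=(U_{kl}+U_{lk}-G_{kl})_{k<l}$. For fixed $r$ we have $|\Psi(U)-\Psi(U')|\le C\|U-U'\|^{1/2}$. Integrating out the skew-symmetric part of $U$ in (2) shows that $w$ has density proportional to $\exp\{-\|w\|^2/2+O(\rho\|w\|^{1/2})\}$. Since $\rho\to0$, we get $\mathbb E^*w\to0$, and (17) gives the claim.

(b) Fix $\epsilon\in(0,1)$ and put $q=r(r-1)$. By (15) there are $\epsilon'\in(0,1)$ and $c_\epsilon>0$ such that
$$\Psi(U)-\Psi(U')\ge c_\epsilon\|U\|_F^{1/2}\qquad\text{whenever }\|U\|_F\ge\epsilon\text{ and }\|U'\|_F\le\epsilon'.$$
Bounding the normalizing constant of (2) below on the ball of radius $\epsilon'$ gives
$$\mathbb E^*\big(\|U\|_F^2;\ \|U\|_F>\epsilon\big)\le e^{C+\|G\|_F^2}\,q\,(\epsilon')^{-q}\int_\epsilon^\infty t^{q+1}e^{-c_\epsilon\rho\sqrt t}\,dt.$$
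This tends to zero in probability, because $\|G\|_F^2=O_P(r^2)$ and $\rho/r^2\to\infty$. So $\mathbb E^*\|U\|_F^2\to0$. The expansion of $\hat\Sigma$ and the Wasserstein statement now follow from (17) and Theorem 3.1.

The $G_{kk}$ are independent normalized chi-square variables, independent of $Z$. Hence the laws of $\mathcal L(G_d)$ and $\mathcal L'$ are within total variation distance $Crn^{-1/2}$. For the coverage statement, it remains to show that $\|\mathcal L'\|_F/p$ puts uniformly vanishing mass on intervals of length $\epsilon\to0$.

By (4), the map $\zeta\mapsto B_0\operatorname{diag}(\zeta)B_0^\top/p$ has singular values bounded below. Given $Z'$, the characteristic function of $\|\mathcal L'\|_F^2/p^2$ is therefore bounded in modulus by
$$(1+ct^2)^{-r/4}\le(1+crt^2)^{-1/4}.$$
Esseen's inequality bounds the mass of an interval of length $h$ by $Ch$ times the integral of this modulus over $[0,1/h]$. The resulting bound is $C(h/\sqrt r)^{1/2}$. Since $\|\mathcal L'\|_F/p=O_P(\sqrt r)$, it suffices to take $h$ of order $\epsilon\sqrt r$. ∎

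*Proof of Corollary 3.3.* The upper bound follows from Theorem 3.2(b), since $\mathcal R_1\le Cp^2r$ and $\|\Sigma_0\|_F^2\asymp p^2r$.

Let $S=X^\top X/n$, so that $\|S\|\le Cp$ on $\mathcal G$. If $\tilde\Sigma$ commutes with $S$, then
$$\|S\Sigma_0-\Sigma_0S\|_F\le2\|S\|\,\|\tilde\Sigma-\Sigma_0\|_F.$$
In an eigenbasis of $\Sigma_0$, the square of the left side is at least
$$\frac1n\sum_{k<l\le r}(\mu_k-\mu_l)^2\mu_k\mu_l\,\frac{(g_k^\top g_l)^2}{n},$$
where the $g_k$ are independent standard normal vectors in $\mathbb R^n$ and $\mu_k\asymp p$. The sum has mean at least $cp^4r^2$. Terms with disjoint index pairs are independent, so its variance is at most $Cp^8r^3$. Chebyshev's inequality gives $\|\tilde\Sigma-\Sigma_0\|_F^2\ge cp^2r^2/n$ with probability tending to one. ∎

### Appendix C. Proof of Lemma 4.1

Condition (A1) is immediate for design 1. For designs 2 and 3 it follows from standard concentration bounds, also after rescaling the columns. Condition (A2) is invariant under such rescaling. To check it, put $x_k=|v_k|^{1/2}$, so that $\|v\|^{1/2}=\|x\|_4$.

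*Design 1.* The left side of (A2) equals
$$\frac1{500}\Big\{\sum_ln_lx_l+136\sum_l|v_l+v_{l+1}|^{1/2}\Big\},\qquad (n_l)=(364,228,228,228,364).$$
Let $x_k$ be the largest coordinate, and view the indices as a path. Bound the term of each edge $\{k,l\}$ below by $x_k-x_l$. Bound the term of the next edge $\{l,l'\}$ below by $(x_l-x_{l'})/2$, and discard the other edges.

The coefficient of $x_k$ becomes $500$, and every other coefficient is at least $160$. So the left side is at least $x_k+0.32\sum_{l\ne k}x_l$. Since $\|x\|_4\le x_k+0.25\sum_{l\ne k}x_l$, (A2) follows.

For the random designs we first prove the population inequality
$$\psi(v):=\frac{\mathbb E|b^\top v|^{1/2}}{\mathbb E|b^\top e_1|^{1/2}}\ge\|v\|^{1/2}+c\,d(v)^{1/2},\tag{18}$$
where $b$ is a random row.

*Design 2.* Order the coordinates so that $x_1\ge\dots\ge x_5$. Conditioning on whether the first entry of $b$ is zero, and using subadditivity, gives
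$$\psi(v)\ge x_1+\tfrac13\psi(0,v_2,\dots,v_5).$$
We apply this step three times. For the last two coordinates, let $\xi,\xi'$ be independent uniform variables and put $t=|v_5/v_4|$. Then
$$\tfrac32\,\mathbb E|v_4\xi+v_5\xi'|^{1/2}\ge x_4\,\mathbb E(1-t\xi')^{3/2}\ge x_4-\tfrac34x_5.$$
Hence
$$\psi(0,0,0,v_4,v_5)\ge\tfrac23(x_4+x_5)+\tfrac13\big(x_4-\tfrac34x_5\big)=x_4+\tfrac5{12}x_5.$$
Altogether $\psi(v)\ge\sum_kw_kx_k$, with $w=(1,\frac13,\frac19,\frac1{27},\frac5{324})$.

The partial sums $\frac43,\frac{13}9,\frac{40}{27},\frac{485}{324}$ strictly exceed $i^{1/4}$ for $i=2,3,4,5$. Write $x$ as a nonnegative combination of the vectors $e_1+\dots+e_i$. The triangle inequality then gives $\sum_kw_kx_k\ge\|x\|_4+cx_2$, which proves (18).

*Design 3.* Let $\|v\|=1$, and let $y$ be the sum of $v_k^2$ over the nonzero entries of $b$. Then $0\le y\le1$, $\ \mathbb Ey=\theta$ and $\psi(v)=\theta^{-1}\mathbb Ey^{1/4}$. Hence
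$$\psi(v)-1\ge\tfrac34\,\mathbb E\{y^{1/4}(1-y)\}.$$
Split the weights $v_k^2$ into two groups, the lighter having total mass $q\ge d(v)^2/4$. With probability at least $\theta/2$, the lighter group contributes at least $\theta q/2$ to $y$. Independently, with probability at least $(1-\theta)/2$, the heavier group contributes at least $(1-\theta)/4$ to $1-y$. This proves (18).

*From (18) to (A2).* By homogeneity it suffices to consider $v=e_k+w$ with $w\perp e_k$ and $|w_l|\le1$, so that $d(v)=\|w\|$. The normalized increments
$$\frac{|b_{jk}+b_j^\top w|^{1/2}-|b_{jk}|^{1/2}}{\|w\|^{1/2}}$$
are bounded in absolute value by $|b_j^\top w|^{1/2}/\|w\|^{1/2}$, so they are uniformly sub-Gaussian. A net of size $n^{Cr}$ shows that their averages over $j$ are within $o_P(1)$ of their means, uniformly in $k$ and in $n^{-C}\le\|w\|\le2\sqrt r$.

With probability tending to one, all nonzero entries of $B_0$ exceed $n^{-C/4}$ in absolute value. For $\|w\|<n^{-C}$, each increment is then within $1/n$ of its value at $n^{-C}w/\|w\|$. So the resulting lower bound extends to all smaller $w$.

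Finally, $m_k/\mathbb E|b^\top e_1|^{1/2}\to1$ uniformly in $k$. The normalization in (A2) thus multiplies the coordinates of $w$ by $1+o_P(1)$, which changes the lower bound by $o_P(1)\|w\|^{1/2}$. Condition (A2) follows, with half the margin in (18). ∎
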